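# A Short Proof of the Global Regret Bound in Federated Offline Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Carranza and Athey bound the global regret of a doubly robust policy learned from several heterogeneous data sources. We give a short proof of their bound from one chaining inequality, proved here, and a finite cover of the policy class. In their setting of a fixed client sampling distribution, the argument shows that the bound holds even with its leading term deleted. We make explicit, and weaken, a condition on the nuisance estimates that the original proof uses and without which the statement is false. For client weights that change with the sample size, we show that the stated universal constants do not exist, and we prove a corrected bound.

## 1 Introduction

Offline policy learning turns logged contexts, actions and rewards into a rule for future decisions. Carranza and Athey (2023), cited below as CA, study the case where the logs belong to several clients with different distributions. Their main result (CA, Theorem 5.3) bounds the regret on a mixture of the clients in terms of the complexity of the policy class, the variance of the scores, and the skewness of the mixture.

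Their proof bounds a weighted Rademacher complexity by chaining and refines the bound by contraction. It then solves an inequality in which that complexity appears on both sides, and applies Talagrand's concentration inequality. Most of this work serves to obtain the constant in the leading term.

In this work, we show that the constant need not be computed. Cover the policy class by finitely many small cells. The learned policy eventually lies in a cell whose best value is optimal, so its regret is at most the oscillation of the estimation error within one cell. That oscillation is an arbitrarily small multiple of the claimed rate. Each client can be treated separately, and the only outside result used beyond elementary probability is Khintchine's inequality.

The complete proof occupies Appendices A and B. Appendices C and D contain an extension and two counterexamples, on which it does not depend.

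## 2 Related Work

**Offline Policy Learning.** The analysis of CA builds on Athey and Wager (2021) and Zhou, Athey and Wager (2023), and takes skewness from Mohri, Sivek and Suresh (2019). Our expansion of the estimated scores is the standard one from double machine learning (Chernozhukov et al., 2018), which CA also use.

**Fast Regret Rates.** The closest earlier result is due to Luedtke and Chambaz (2020), who showed that empirical value maximization has regret $o_p(n^{-1/2})$ under a fixed distribution. The idea that the leading term vanishes is theirs. Their theorem assumes a Donsker property and a uniform expansion of the value estimator, and its proof locates optimal policies in the $L^2$ closure of the class. Whitehouse, Brunskill and Syrgkanis (2026) obtain a related rate for adaptive experiments with known propensities, by chaining and localizing around the optimal set of a closed class. Our finite cover needs no closure, optimal set or limiting process, and we prove the required expansion.

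**Maximal Inequalities.** Chaining goes back to Kolmogorov and to Dudley (1967). Proposition B.1 is a form of Pollard's maximal inequality (Pollard, 1990; van der Vaart and Wellner, 1996, Theorem 2.14.1). Controlling an empirical radius by a second use of such an inequality is also a known device (van der Vaart and Wellner, 2011, Section 3).

## 3 Preliminaries

### 3.1 Setting

Let $\mathcal X$ be a context space, $\mathcal A$ a set of $d$ actions, and $\Pi$ a fixed class of policies $\pi:\mathcal X\to\mathcal A$. Each client $c$ in a finite set $\mathcal C$ has a fixed distribution of $(X^c,A^c,(Y^c(a))_{a\in\mathcal A})$, with context marginal $P_c$. The client observes $(X_i^c,A_i^c,Y_i^c(A_i^c))$ for $n_c$ draws. All draws are independent, and $n=\sum_c n_c$.

As in CA (Section 3.1), $\lambda$ is a fixed probability distribution on $\mathcal C$. We say so explicitly whenever it may depend on $n$.

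### 3.2 Objective

The local value, global value and global regret of a policy are
$$
Q_c(\pi)=\mathbb E[Y^c(\pi(X^c))],\qquad Q_\lambda=\sum_c\lambda_cQ_c,\qquad R_\lambda(\pi)=\sup_\Pi Q_\lambda-Q_\lambda(\pi).
$$

### 3.3 Data Assumptions

The data assumptions are those of CA.

**Assumption 3.1 (Local Ignorability).** There are $B,\eta>0$ such that $|Y^c(a)|\le B$ and $\mathbb P(A^c=a\mid X^c)\ge\eta$ for all $c$ and $a$. Given $X^c$, the action $A^c$ is independent of the potential outcomes.

**Assumption 3.2 (Local Data Scaling).** Every $n_c$ tends to infinity with $n$.

We write $|v|=\max_a|v(a)|$ for $v\in\mathbb R^{\mathcal A}$, and $\|f\|_{P_c}=(\int|f|^2\,dP_c)^{1/2}$. As usual, suprema over policies and the learned policy are taken to be measurable.

## 4 Approach

### 4.1 Nuisance Parameters

Let $\mu_c(x;a)=\mathbb E[Y^c(a)\mid X^c=x]$ and $w_c(x;a)=1/\mathbb P(A^c=a\mid X^c=x)$. These functions are estimated by cross-fitting, as in CA. Each client splits its indices into a fixed number $K\ge2$ of nearly equal folds. The estimates $\hat\mu_c,\hat w_c$ used on a fold are trained on that client's other folds.

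**Assumption 4.1.** There is a constant $L\ge0$ such that, for every client and fold, the errors $\alpha=\hat\mu_c-\mu_c$ and $\beta=\hat w_c-w_c$ satisfy

- (a) $\|\alpha\|_{P_c}\|\beta\|_{P_c}=o_p(n_c^{-1/2})$;
- (b) $\|(|\alpha|+|\beta|-L)_+\|_{P_c}=o_p(1)$.

Part (a) is the product condition of CA (Assumption 4.2), required only in probability. Their proof also uses mean-square consistency of each estimate (CA, Appendix C.4), which is part (b) with $L=0$. Our condition is weaker. For example, it holds automatically for uniformly bounded estimates, consistent or not. Proposition 5.5 shows that it cannot be dropped.

### 4.2 Policy Value Estimator

For an observation $(X,A,Y)$ of client $c$, the oracle score is
$$
\Gamma^c(a)=\mu_c(X;a)+\bigl(Y-\mu_c(X;a)\bigr)\,w_c(X;a)\,\mathbf 1\{A=a\}.
$$
Substituting the cross-fitted estimates gives $\hat\Gamma^c(a)$. The learned policy $\hat\pi_\lambda$ is any maximizer over $\Pi$ of
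$$
\hat Q_\lambda(\pi)=\sum_c\frac{\lambda_c}{n_c}\sum_{i=1}^{n_c}\hat\Gamma_i^c(\pi(X_i^c)).
$$

## 5 Regret Bounds

### 5.1 Complexity and Skewness

**Definition 5.1 (Entropy integral).** The Hamming distance between two policies on a finite list of contexts, with repetitions allowed, is the fraction of entries on which they differ. Let $N_{\rm H}(\epsilon,\Pi)$ be the supremum over all lists of the $\epsilon$-covering number of $\Pi$. Put
$$
N(t)=N_{\rm H}(t^2,\Pi),\qquad J(t)=\int_0^t\sqrt{\log N(s)}\,ds,\qquad\kappa(\Pi)=J(1).
$$

We assume $\kappa(\Pi)<\infty$, since the bound of CA is otherwise vacuous. Then $N$ is finite and nonincreasing, and equals $1$ on $[1,\infty)$. Hence $J$ is continuous, concave and at most $\kappa(\Pi)$, and
$$
t\sqrt{\log N(t)}\le J(t)\to0\qquad\text{as }t\downarrow0. \tag{1}
$$

**Definition 5.2 (Skewness).** With $\bar n_c=n_c/n$, the skewness of $\lambda$ is $\mathfrak s(\lambda\|\bar n)=\sum_c\lambda_c^2/\bar n_c$. The associated rate is
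$$
r_n=\sqrt{\frac{\mathfrak s(\lambda\|\bar n)}{n}}=\Bigl(\sum_c\frac{\lambda_c^2}{n_c}\Bigr)^{1/2}.
$$

The main proof uses only two facts about this rate: $r_n\to0$, and $\lambda_c/\sqrt{n_c}\le r_n$ for each $c$.

### 5.2 Global Regret Bound

Let $V=\max_c\sup_{\pi\in\Pi}\mathbb E[\Gamma^c(\pi(X^c))^2]$. The theorem of CA asserts that there are universal constants $c_1,c_2$ such that, with probability at least $1-\delta$,
$$
R_\lambda(\hat\pi_\lambda)\le\Bigl(c_1\kappa(\Pi)+\sqrt{c_2\log(c_2/\delta)}\Bigr)\sqrt V\,r_n+o_p(r_n). \tag{2}
$$

**Theorem 5.3 (Global Regret Bound).** *Under Assumptions 3.1, 3.2 and 4.1,*
$$
R_\lambda(\hat\pi_\lambda)=o_p(r_n).
$$
*In particular, (2) holds for every $\delta\in(0,1)$ and any $c_1\ge0$, $c_2\ge1$.*

The local sample sizes may grow at unrelated rates, and an optimal policy need not exist or be unique. As in (2), the $o_p$ term refers to fixed client distributions.

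### 5.3 Varying Client Weights

CA also discuss the choice $\lambda=\bar n$, which can change with $n$. For such weights the entropy integral must be rescaled. Assume $V>0$, since otherwise all policies have value zero. Define
$$
\bar V=\max_c\mathbb E|\Gamma^c|^2,\qquad\theta=V/\bar V\in(0,1],\qquad\kappa_\theta(\Pi)=\int_0^1\sqrt{\log N_{\rm H}(\theta\epsilon^2,\Pi)}\,d\epsilon.
$$

**Theorem 5.4 (Varying Weights).** *Suppose Assumptions 3.1, 3.2 and 4.1 hold with $L=0$, and let $\lambda$ depend arbitrarily on $n$. Then (2) holds with universal constants when $\kappa(\Pi)$ is replaced by $\kappa_\theta(\Pi)$.*

We have $\kappa_\theta(\Pi)=J(\sqrt\theta)/\sqrt\theta\le\kappa(\Pi)/\sqrt\theta$. If $\Pi$ contains the constant policies, then $\bar V\le dV$, so (2) itself holds with $c_1$ multiplied by $\sqrt d$.

The next result shows that neither of our departures from the printed statement can simply be omitted.

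**Proposition 5.5 (Counterexamples).**

1. *Without Assumption 4.1(b), inequality (2) can fail for a single client.*
2. *If $\lambda=\bar n$ may change with $n$, no universal constants make (2) true, even with known nuisance parameters.*

## 6 Conclusion

For fixed client weights, the global regret bound follows from chaining and a finite cover, and its leading term is unnecessary. For varying weights, the same chaining inequality gives a bound of the original form with a rescaled entropy integral. Neither proof needs contraction or Talagrand's inequality.

## A Auxiliary Results

Write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$ for a random variable and $\|z\|$ for the Euclidean norm of a vector. Let $\varepsilon$ be a vector of independent uniform signs. Khintchine's inequality states that $\|\langle\varepsilon,z\rangle\|_q\le\sqrt q\,\|z\|$ for $q\ge2$ (see Haagerup, 1981).

Bounding a maximum of $q$th powers by their sum gives
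$$
\Bigl\|\max_{j\le k}|Z_j|\Bigr\|_q\le e\max_{j\le k}\|Z_j\|_q\qquad\text{for }q\ge\max(1,\log k). \tag{3}
$$
Taking $q=p+\log k$ in these two inequalities gives, for $p\ge2$,
$$
\Bigl\|\max_{j\le k}|\langle\varepsilon,z_j\rangle|\Bigr\|_p\le e\bigl(\sqrt p+\sqrt{\log k}\bigr)\max_{j\le k}\|z_j\|. \tag{4}
$$

**Lemma A.1.** *Let $P$ be a distribution on $\mathcal X$, let $\Pi_0\subset\Pi$, and let $t>0$. There is a set of at most $N(t)$ policies in $\Pi_0$ such that each $\pi\in\Pi_0$ satisfies $P(\pi\ne\pi')\le2t^2$ for some $\pi'$ in the set.*

*Proof.* Consider finitely many policies in $\Pi_0$ whose pairwise disagreement probabilities exceed $2t^2$. By the law of large numbers, their pairwise Hamming distances exceed $2t^2$ on some finite list. A Hamming ball of radius $t^2$ contains at most one of them, so there are at most $N(t)$. A maximal such family has the required property. ∎

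## B Bounding Global Regret

For a function $F$ on $\Pi$, let
$$
\operatorname{osc}_{\Pi_0}F=\sup_{\pi,\pi'\in\Pi_0}|F(\pi)-F(\pi')|.
$$
This is a seminorm in $F$. For a vector $g_i\in\mathbb R^{\mathcal A}$ attached to a context $X_i$, abbreviate $g_i[\pi]=g_i(\pi(X_i))$.

### B.1 Bounding Oscillations

**Proposition B.1.** *Let $(X_i,g_i)_{i\le m}$ be independent with $\mathbb E|g_i|^2<\infty$, and put $S(\pi)=\sum_i(g_i[\pi]-\mathbb Eg_i[\pi])$. Let $\Pi_0\subset\Pi$ be nonempty, and let $M,D\ge0$ be functions of the sample with*
$$
\sum_i|g_i|^2\le M^2,\qquad\sup_{\pi,\pi'\in\Pi_0}\sum_i(g_i[\pi]-g_i[\pi'])^2\le D^2.
$$
*Then, for $p\ge2$ and $C_0=48e$,*
$$
\|\operatorname{osc}_{\Pi_0}S\|_p\le C_0\bigl\|MJ(D/M)+\sqrt p\,D\bigr\|_p, \tag{5}
$$
*where $MJ(D/M)$ means $0$ if $M=0$. Moreover, with $C_\Pi=1+C_0(\kappa(\Pi)+3)$,*
$$
\mathbb E\sup_\Pi|S|\le C_\Pi\Bigl(\sum_i\mathbb E|g_i|^2\Bigr)^{1/2}. \tag{6}
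$$

*Proof.* Put $z_\pi=(g_i[\pi])_{i\le m}$, and define $z'_\pi$ in the same way from an independent copy of the sample. Jensen's inequality, followed by randomly exchanging each observation with its copy, gives
$$
\|\operatorname{osc}_{\Pi_0}S\|_p\le\|\operatorname{osc}_{\Pi_0}\langle\varepsilon,z_\pi-z'_\pi\rangle\|_p\le2\|\operatorname{osc}_{\Pi_0}\langle\varepsilon,z_\pi\rangle\|_p.
$$

Condition on the sample. The set $T=\{z_\pi:\pi\in\Pi_0\}$ is finite and has diameter at most $D$. We may assume it has more than one point. Let $P$ give $X_i$ mass proportional to $|g_i|^2$. Then
$$
\|z_\pi-z_{\pi'}\|^2\le4M^2P(\pi\ne\pi').
$$
Set $t_k=2^{-k}D/M$. For each $k\ge1$, Lemma A.1 gives a set $T_k\subset T$ of at most $N(t_k)$ points such that every point of $T$ is within $3Mt_k$ of $T_k$. Since $T$ is finite, $T_k=T$ for large $k$. Let $T_0=\{z_0\}$ for any $z_0\in T$.

Link each point of $T_k$ to a nearest point of $T_{k-1}$. Level $k$ has at most $N(t_k)$ links, each of length at most $6Mt_k$. Every difference $z-z_0$ with $z\in T$ is a sum of links, one from each level. By (4), the conditional $L^p$ norm of $\operatorname{osc}_{\Pi_0}\langle\varepsilon,z_\pi\rangle$ is therefore at most
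$$
12eM\sum_{k\ge1}t_k\Bigl(\sqrt p+\sqrt{\log N(t_k)}\Bigr)\le12e\bigl(\sqrt p\,D+2MJ(D/M)\bigr).
$$
Here we used $t_k\sqrt{\log N(t_k)}\le2\int_{t_{k+1}}^{t_k}\sqrt{\log N(s)}\,ds$. Taking the $L^p$ norm over the sample proves (5).

For (6), apply (5) with $\Pi_0=\Pi$, $p=2$, $M^2=\sum_i|g_i|^2$ and $D=2M$. Then use $\sup_\Pi|S|\le|S(\pi_0)|+\operatorname{osc}_\Pi S$ and $\mathbb ES(\pi_0)^2\le\sum_i\mathbb E|g_i|^2$ for any fixed $\pi_0\in\Pi$. ∎

### B.2 Bounding Approximation Error

Let $b$ range over the $K|\mathcal C|$ folds, and let $c$ denote the client that owns $b$. Write $\mathbb E_b$ for expectation conditional on the nuisance estimates used on $b$. Under this conditioning, the observations in $b$ remain independent with their original distribution.

**Proposition B.2.** *Suppose Assumptions 3.1, 3.2 and 4.1 hold, and allow $\lambda$ to depend on $n$. There are a constant $U$ and vectors $u_i$ with $|u_i|\le U$, each a function of its own observation and the estimates used on it, such that*
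$$
S_b(\pi)=\frac{\lambda_c}{n_c}\sum_{i\in b}\bigl(u_i[\pi]-\mathbb E_bu_i[\pi]\bigr),\qquad S=\sum_bS_b
$$
*satisfy*
$$
\xi_n:=\sup_\Pi|\hat Q_\lambda-Q_\lambda-S|=o_p(r_n).
$$
*If $L=0$, the $u_i$ are the oracle scores.*

*Proof.* Fix a fold, suppress indices, and let $I(a)=\mathbf 1\{A=a\}$. Coordinatewise,
$$
\hat\Gamma=\Gamma+h-\alpha\beta I,\qquad h=\alpha(1-wI)+(Y-\mu)\beta I.
$$
We have $\mathbb E_b[wI\mid X]=1$, and unconfoundedness gives $\mathbb E_b[(Y-\mu)I\mid X]=0$. Hence $\mathbb E_b[\Gamma+h\mid X]=\mu$. Also $|h|\le C_1(|\alpha|+|\beta|)$ with $C_1=1/\eta+2B$.

Let $\bar h$ be $h$ clipped coordinatewise to $[-C_1L,C_1L]$. Set $u=\Gamma+\bar h$ and $v=h-\bar h$. Then
$$
|u|\le U:=3B/\eta+C_1L,\qquad|v|\le C_1(|\alpha|+|\beta|-L)_+.
$$
We may condition on square-integrable estimates, which occur with probability tending to one. Since $\mathbb E_b(u+v)[\pi]=Q_c(\pi)$, the contribution of the fold to $\hat Q_\lambda-Q_\lambda-S$ is
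$$
\frac{\lambda_c}{n_c}\sum_{i\in b}\bigl(v_i[\pi]-\mathbb E_bv_i[\pi]\bigr)-\frac{\lambda_c}{n_c}\sum_{i\in b}(\alpha\beta I)_i[\pi].
$$
Apply (6) to the first sum and Cauchy–Schwarz to the second. The supremum over $\Pi$ of the absolute contribution has $\mathbb E_b$-expectation at most
$$
\frac{\lambda_c}{\sqrt{n_c}}\Bigl(C_\Pi C_1\|(|\alpha|+|\beta|-L)_+\|_{P_c}+\sqrt{n_c}\,\|\alpha\|_{P_c}\|\beta\|_{P_c}\Bigr)=o_p(r_n).
$$
Apply Markov's inequality conditionally and sum over the folds. ∎

### B.3 Proof of Theorem 5.3

Since $\hat\pi_\lambda$ maximizes $\hat Q_\lambda$, every $\Pi_0\subset\Pi$ that contains it satisfies
$$
\sup_{\Pi_0}Q_\lambda-Q_\lambda(\hat\pi_\lambda)\le\operatorname{osc}_{\Pi_0}(\hat Q_\lambda-Q_\lambda)\le\operatorname{osc}_{\Pi_0}S+2\xi_n. \tag{7}
$$
By (6), $\mathbb E\sup_\Pi|S_b|\le C_\Pi Ur_n$. Taking $\Pi_0=\Pi$ in (7) therefore gives $R_\lambda(\hat\pi_\lambda)=O_p(r_n)=o_p(1)$.

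**Reducing to one cell.** Fix $t>0$ and let $P=|\mathcal C|^{-1}\sum_cP_c$. Lemma A.1 covers $\Pi$ by at most $N(t)$ cells
$$
\Pi_j=\{\pi\in\Pi:P(\pi\ne\pi_j)\le2t^2\}.
$$
The gaps $\sup_\Pi Q_\lambda-\sup_{\Pi_j}Q_\lambda$ are finitely many numbers that do not depend on $n$. With probability tending to one, $R_\lambda(\hat\pi_\lambda)$ is smaller than every nonzero gap. A cell containing $\hat\pi_\lambda$ has gap at most $R_\lambda(\hat\pi_\lambda)$, so on this event its gap is zero. Applying (7) to that cell gives
$$
R_\lambda(\hat\pi_\lambda)\le\max_j\operatorname{osc}_{\Pi_j}S+2\xi_n\qquad\text{with probability tending to one.} \tag{8}
$$

**Bounding the oscillation in a cell.** Fix a cell $\Pi_j$ and a fold $b$, and let
$$
H=\sup_{\pi\in\Pi_j}\frac1{n_c}\sum_{i\in b}\mathbf 1\{\pi(X_i)\ne\pi_j(X_i)\}\le1.
$$
Apply (6) to $g_i(a)=n_c^{-1}\mathbf 1\{a\ne\pi_j(X_i)\}$. Since $P_c\le|\mathcal C|P$, this gives $H\le2|\mathcal C|t^2+o_p(1)$. Thus $4\sqrt H\le\ell t$ with probability tending to one, where $\ell=6\sqrt{|\mathcal C|}$.

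Now take $g_i=(\lambda_c/n_c)u_i$. For $\pi\in\Pi_j$, the vector $(g_i[\pi])_{i\in b}$ lies within $2Ur_n\sqrt H$ of $(g_i[\pi_j])_{i\in b}$. So (5) applies under $\mathbb E_b$ with $M=Ur_n$ and $D=4Ur_n\sqrt H$. Averaging its $p$th power over the nuisance estimates, and using $H\le1$, we get for each fixed $p\ge2$
$$
\frac{\|\operatorname{osc}_{\Pi_j}S_b\|_p}{r_n}\le C_0U\bigl\|J(4\sqrt H)+4\sqrt{pH}\bigr\|_p\le C_0U\bigl(J(\ell t)+\ell t\sqrt p\bigr)+o(1).
$$

**Combining the bounds.** Choose $p=2+\log N(t)$, sum over the folds, and apply (3) to the cells:
$$
\limsup_n\frac{\mathbb E\max_j\operatorname{osc}_{\Pi_j}S}{r_n}\le\omega(t):=eK|\mathcal C|C_0U\Bigl(J(\ell t)+\ell t\sqrt{2+\log N(t)}\Bigr).
$$
By (8) and Markov's inequality, for every $\epsilon>0$,
$$
\limsup_n\mathbb P\bigl(R_\lambda(\hat\pi_\lambda)>2\epsilon r_n\bigr)\le\omega(t)/\epsilon.
$$
The left side does not depend on $t$, and $\omega(t)\to0$ as $t\downarrow0$ by (1). ∎

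## C Bounding Regret under Varying Weights

*Proof of Theorem 5.4.* Since $L=0$, the process $S$ of Proposition B.2 is the centered sum for the $n$ independent vectors $(\lambda_c/n_c)\Gamma_i^c$. Put
$$
V_n=\max_c\sup_{\pi\in\Pi}\frac1{n_c}\sum_i\Gamma_i^c[\pi]^2,\qquad\bar V_n=\max_c\frac1{n_c}\sum_i|\Gamma_i^c|^2.
$$
Both are at most $U^2$. Applying (6) to the squared scores shows that $V_n\to V$ in probability. The law of large numbers gives $\bar V_n\to\bar V$ in probability.

Apply (5) with $M=r_n\sqrt{\bar V_n}$ and $D=2r_n\sqrt{V_n}$. Bounded convergence and $J(2s)\le2J(s)$ give
$$
\limsup_n\frac{\|\operatorname{osc}_\Pi S\|_p}{r_n}\le C_0\Bigl(\sqrt{\bar V}J(2\sqrt\theta)+2\sqrt{pV}\Bigr)\le2C_0\sqrt V\bigl(\kappa_\theta(\Pi)+\sqrt p\bigr).
$$
Take $p=2+\log(1/\delta)$. By Markov's inequality, $\operatorname{osc}_\Pi S\le e\|\operatorname{osc}_\Pi S\|_p$ with probability at least $1-e^{-p}\ge1-\delta$. Inequality (7) with $\Pi_0=\Pi$ now proves the claim, with $c_1=2eC_0$ and $c_2=c_1^2$. ∎

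## D Counterexamples

In both examples, $\mathcal A=\{0,1\}$, logged actions are uniform and independent of contexts and potential outcomes, and $Y(0)=0$.

### D.1 Proof of Proposition 5.5(1)

Take one client, one context, the two constant policies, and $Y(1)=1$. Let $n$ be even and $K=2$. Suppose that an estimator trained on $m$ points returns $\hat w=w=2$ and $\hat\mu\equiv m$. The product of the errors is zero, so Assumption 4.1(a) holds.

With $\bar A$ the average logged action,
$$
\hat Q_\lambda(1)-\hat Q_\lambda(0)=2\bar A-n(2\bar A-1).
$$
By the central limit theorem, this is negative with probability tending to $1/2$, and the regret is then $1$. The right side of (2) tends to zero in probability, so (2) fails for $\delta<1/2$. ∎

### D.2 Proof of Proposition 5.5(2)

**The policy class.** Fix $m\ge2$. Let $\mathcal X=\{1,\dots,m\}$, and let $\Pi$ consist of the policies $\pi_j(x)=\mathbf 1\{x=j\}$. On any list, at most $2/t^2$ contexts have frequency above $t^2/2$. The policies of the other contexts are within Hamming distance $t^2$ of one another. Hence $N(t)\le1+2/t^2$, and for every $m$,
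$$
\kappa(\Pi)^2\le\int_0^1\log(3/t^2)\,dt=2+\log3<4.
$$

**The clients.** Take two clients with uniform contexts and known nuisance parameters. For client 1, $Y(1)$ is an independent uniform sign. For client 2, $Y(1)=\mathbf 1\{X=1\}$. Their scores are
$$
\Gamma^1[\pi_j]=2Y(1)\mathbf 1\{A=1,\ X=j\},\qquad\Gamma^2[\pi_j]=\mathbf 1\{X=j=1\}.
$$
The scores of client 1 are centered, are uncorrelated across $j$, and have variance $2/m$. Those of client 2 have second moment at most $1/m$. Thus $V=2/m$.

For large $n$, set $n_2=\lfloor\sqrt{nm\log m}\rfloor$, $n_1=n-n_2$ and $\lambda=\bar n$. All three assumptions hold, and $r_n=n^{-1/2}$.

**The regret.** Write $\sigma_n=\sqrt V\,r_n$ and $\tau=\sqrt{(\log m)/2}$. Every policy other than $\pi_1$ has regret
$$
\frac{n_2}{nm}=(\tau+o(1))\sigma_n.
$$
The central limit theorem for client 1 and the law of large numbers for client 2 give
$$
\bigl(\hat Q_\lambda(\pi_j)/\sigma_n\bigr)_{j\le m}\ \Rightarrow\ (Z_1+\tau,Z_2,\dots,Z_m),
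$$
where the $Z_j$ are independent standard normal variables. Therefore
$$
\lim_n\mathbb P(\hat\pi_\lambda\ne\pi_1)=\mathbb P\Bigl(\max_{j\ge2}Z_j>Z_1+\tau\Bigr).
$$
This probability tends to one as $m\to\infty$, because $\max_{j\ge2}Z_j/\sqrt{2\log m}\to1$ in probability and $\sqrt{2\log m}=2\tau$.

Given $c_1$ and $c_2$, choose $m$ so that the probability exceeds $3/4$ and $\tau>2c_1+\sqrt{c_2\log(2c_2)}$. Then (2) fails for $\delta=1/2$. ∎

**Remark D.1.** In this example $\theta=1/m$ and $\kappa_\theta(\Pi)\le\sqrt{2+\log(3m)}$, so Theorem 5.4 gives the correct order in $m$.

The example also locates an error in the original argument. Lemma B.3 of CA asserts that $N_{\rm H}(\epsilon^2,\Pi)$ balls cover the score vectors at radius $\epsilon$ times their *diameter*. Take one observation at each context, with scores $g_i(0)=0$ and $g_i(1)=1$. The score vectors form the standard basis of $\mathbb R^m$, so $m$ balls are needed at $\epsilon=1/4$, whereas $N_{\rm H}(1/16,\Pi)\le33$. The valid comparison scales the radius by the envelope $M$, as in Proposition B.1.
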